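# N-STAGE CONTROL OF CONSTRAINED MARKOV CHAINS: LIMITS AND TRADE-OFF CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a finite controlled Markov chain under the N-stage discounted costs of Altman and Shwartz, which are charged only from time $N$ on. For each $N$ the optimal cost is a piecewise linear function of the bounds on the constraints. We ask which functions appear in the limit $N\to\infty$.

Our realization results concern aperiodic unichain models, with transient states allowed. With one constraint, *every* continuous, convex, nonincreasing semialgebraic function on a compact interval is exactly the limiting trade-off of such a model. With any number of constraints, so is the Pareto surface of every convex body whose boundary is semialgebraic, smooth and positively curved. With three or more constraints, some convex semialgebraic trade-offs cannot occur.

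If some state has positive probability after every state-action pair, the only semialgebraic limits are piecewise linear. For models without transient states we obtain a parabolic limit, but not the general realization theorems.

## 1. INTRODUCTION.

Altman and Shwartz [2] studied adaptive constrained control under criteria which ignore the initial behavior of the chain. To define one of them they introduced the N-stage problem $COP^N_{ed}$. The controller moves free of charge for $N$ steps and then pays discounted costs. One cost is minimized, while $K$ others are kept below a vector of bounds $V$. Their asymptotic problem $COP_{aed}$ first takes the upper limit of each cost as $N\to\infty$, and optimizes afterwards. It reduces to the Linear Program of the average cost problem, so its value is piecewise linear in $V$.

We take these operations in the other order: optimize for each $N$, and then let $N\to\infty$. This describes a controller who knows, long in advance, the date on which charging begins. The values converge, but the limit need not be piecewise linear. Our question is *which trade-offs between the costs a finite model can produce in this way*. With one constraint, every semialgebraic candidate occurs. This includes a circular arc, and curves with corners, flat points or points of infinite curvature.

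For the usual discounted and average costs, the achievable cost vectors form a polytope [1]. Non-polyhedral examples are known for other payoffs; see Main and Randour [12]. The convergence we need belongs to the theory of Markov set-chains and imprecise Markov chains; see Hartfiel [9] and de Cooman, Hermans and Quaeghebeur [7]. T'Joens and De Bock [15] show in that setting that limits of optimal expectations may differ from optimal time averages. Balaji et al. [4] simulate programs by the dynamic programming operator used below. We know of no earlier description of the sets which occur as limits.

The closest results of the same form concern conic optimization. Helton and Nie [10] represent positively curved bodies by semidefinite programs, and like them we work with local pieces of the boundary. Scheiderer [13,14] represents closed convex semialgebraic plane sets, and smooth positively curved bodies, by second-order cone programs. Ben-Tal and Nemirovski [5] approximate such programs by small Linear Programs. These representations tie auxiliary variables together by linear equations, which in our setting would be additional constraints. We add no constraints, and use one time-homogeneous finite chain for all accuracies. Our proofs do not rely on these representations. Our counterexample uses neighborliness, the property behind the obstructions to conic representations of Fawzi [8] and Averkov [3].

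Section 2 states the results. Section 3 shows how to turn a chain with no recurrence properties into an aperiodic unichain model. Section 4 constructs a chain on a discrete torus which carries out spline subdivision. The controller may choose its action separately in each state, and so can mix unrelated pieces of the spline. The main point is that strong convexity makes such mixtures unprofitable. Section 5 proves the realization theorems, Section 6 treats stronger recurrence assumptions, and the Appendix contains the counterexample.

**The model.**

The state space $\mathbf X$ and the action space $\mathbf A$ are finite. The transition probabilities $P_{xay}$ and the costs are arbitrary real data. The class of all randomized, history dependent policies is $U$, and $U(SD)$ is the class of stationary deterministic policies. We use three assumptions.

**A0:** Under every policy in $U(SD)$ there is a single recurrent class, and it is aperiodic.

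**A1:** A0 holds, and no policy in $U(SD)$ has transient states.

**A2:** There is a state $y$ such that $P_{xay}>0$ for all $x,a$.

A1 is the standing assumption of [2]. Each of A1 and A2 implies A0.

Put $n=K+1$, $\mathbf 1=(1,\dots,1)\in\mathbb R^n$ and $\Theta=\{\theta\in\mathbb R^n_+:\theta\cdot\mathbf 1=1\}$. For a nonempty compact convex $B\subset\mathbb R^n$ let
$$h_B(\theta)=\min_{p\in B}\theta\cdot p,\qquad B^+=B+\mathbb R^n_+=\{p:\theta\cdot p\ge h_B(\theta)\text{ for all }\theta\in\Theta\}.$$
A *Nash function* is an analytic semialgebraic function. For any controlled chain we write
$$Tw(x)=\min_a\sum_yP_{xay}w(y).$$
This operator is monotone, and commutes with the addition of constants and with multiplication by positive constants. In particular, $\min_xT^tw(x)$ is nondecreasing in $t$.

## 2. PROBLEM FORMULATION

Fix $0<\beta<1$ and instantaneous costs $\mathbf c=(c,d^1,\dots,d^K)$. The vector of N-stage costs is
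$$\mathbf C^N(x,u)=E^u_x\sum_{t=N}^\infty\beta^{t-N}\mathbf c(X_t,A_t).$$
In $COP^N_{ed}$ the first component is minimized, subject to the others being at most $V\in\mathbb R^K$.

Let $\mathcal L^N_x=\{\mathbf C^N(x,u):u\in U\}$. The set $\mathcal L^0_x$ is a polytope [1], and
$$\mathcal L^{N+1}_x=\operatorname{conv}\bigcup_a\sum_yP_{xay}\mathcal L^N_y .$$
Hence every $\mathcal L^N_x$ is a polytope, and
$$\min\{\theta\cdot p:p\in\mathcal L^N_x\}=T^NW_\theta(x),\tag{2.1}$$
where $W_\theta(y)=\min\{\theta\cdot p:p\in\mathcal L^0_y\}$.

Under A0, Lemma 3.1 shows that (2.1) converges, uniformly for bounded $\theta$, to a limit $h(\theta)$ independent of $x$. Thus $\mathcal L^N_x$ converges in the Hausdorff metric to a compact convex set $\mathcal L$. Define the *limit region* and the *limit value* by
$$\Pi=\mathcal L^+,\qquad v(V)=\inf\{p_0:(p_0,V)\in\Pi\}.$$
The function $v$ is convex, hence continuous in the interior of its domain. At every interior point, the value of $COP^N_{ed}$ therefore converges to $v(V)$.

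Our results follow. The existence statements hold for every $\beta$.

**Theorem 2.1:** *Let $K=1$. For every nonempty compact convex semialgebraic $B\subset\mathbb R^2$ there is a model satisfying A0 with $\Pi=B^+$. In particular, every continuous, convex, nonincreasing semialgebraic function on a compact interval coincides there with the limit value of such a model.*

**Proof:** The first claim is proved in Section 5.2. For the second, let $B$ be the convex hull of the graph. ■

**Theorem 2.2:** *Let $K\ge1$, let $B\subset\mathbb R^n$ be a convex body, and let $Z\subset\partial B$ be compact. Assume that near each point of $Z$, in suitable orthonormal coordinates, $B$ is the epigraph of a Nash function with positive definite Hessian. Then there is a model satisfying A0 with $Z\subset\Pi\subset B^+$. If $Z=\partial B$, then $\Pi=B^+$.*

**Proof:** See Section 5.1. ■

**Theorem 2.3:** *For every $K\ge3$ there is a compact convex semialgebraic $B\subset\mathbb R^n$ such that no model satisfying A0 has $\Pi=B^+$.*

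**Proof:** See the Appendix. ■

**Theorem 2.4:**

*(i) Under A2, if $\Pi$ is semialgebraic then it is a polyhedron.*

*(ii) There is a model satisfying A1, with $K=1$, for which $v(V)=(1-\sqrt V)^2$ for $0\le V\le1$.*

**Proof:** See Section 6. ■

**Remark:** We leave two questions open. We do not know whether Theorem 2.1 extends to $K=2$. Nor do we know whether A0 can be replaced by A1 in Theorems 2.1 and 2.2. By Theorem 2.4(i), it cannot be replaced by A2.

**Remark:** Theorem 4.3 of [2] asserts that under A1 stationary policies are optimal for $COP^N_{ed}$. Theorem 2.4(ii) shows that this cannot hold for all $N$ and $V$. Indeed, the N-stage costs of stationary policies converge uniformly to $(1-\beta)^{-1}$ times their average costs [2, Theorem 4.4 and Lemma 4.6], and these form a polytope. The policy constructed in [2] is stationary on a state space which includes the time, so it is in general only Markov. The optimality of stationary policies for $COP_{aed}$ remains true: averaging over $N$ shows that the asymptotic cost of any policy is at least $(1-\beta)^{-1}$ times its average cost.

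## 3. RECURRENCE; schemes and their embedding.

### 3.1. Convergence.

The following Lemma is of the type proved in [7]. We include the short argument.

**Lemma 3.1:** *Under A0, $T^Nw$ converges to a constant, uniformly for $w$ in bounded sets.*

**Proof:** A recurrent class $R$ of the uniformly randomized policy is closed under all actions. It therefore contains the recurrent class of every policy in $U(SD)$, so it is unique and aperiodic.

Starting from $R$, repeatedly add the states from which every action enters the current set with positive probability. This exhausts $\mathbf X$, since otherwise the remaining states would form a second closed set for some policy in $U(SD)$.

Hence there are $M$ and $\delta>0$ such that, from any initial state, every policy is in $R$ at time $M$ with probability at least $\delta$. We may also assume that the uniform policy is then at any prescribed state of $R$ with probability at least $\delta$. Therefore
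$$\delta\min_Rw+(1-\delta)\min w\le T^Mw\le\delta\min_Rw+(1-\delta)\max w .$$
The intervals $[\min T^Nw,\max T^Nw]$ are thus nested and shrink geometrically. ■

### 3.2. Schemes.

A *scheme* is a finite controlled chain on a set $S$, together with a *terminal map* $f:S\to\mathbb R^n$. No recurrence is assumed. The number of actions may depend on the state, since actions can be repeated. A scheme is *lazy* if $P_{sas}>0$ for all $s,a$.

The scheme *reaches* a point $p$ if $\min_sT^t(\theta\cdot f)(s)\le\theta\cdot p$ for all $t$ and all $\theta\in\Theta$. It is *safe* for $B$ if there are $C_0$ and $0<\lambda<1$ such that, for each $\theta\in\Theta$, some functions $w_t:S\to\mathbb R$ satisfy
$$w_0\le\theta\cdot f,\qquad w_{t+1}\le Tw_t,\qquad|w_t-h_B(\theta)|\le C_0\lambda^t.\tag{3.1}$$

A finite disjoint union of safe schemes is safe, and reaches every point reached by one of them. A single absorbing state with $f=p\in B$ is safe (take $w_t=h_B(\theta)$) and reaches $p$.

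### 3.3. From schemes to models.

**Lemma 3.2:** *Given a scheme which is safe for $B$, there is a model satisfying A0 whose limit region is contained in $B^+$ and contains every point reached by the scheme. If the scheme is lazy, the model satisfies A1.*

**Proof:** Add to the scheme an absorbing state $s_0$ with $f(s_0)\in B$.

*Step 1: labels.* For large $q$ we can give each $j\in\mathbb Z_q$ a label $(\sigma(j),\gamma(j))\in S\times\{-1,1\}$ so that the classes $E_l=\{j:j\text{ has label }l\}$ satisfy, for all $l,l'$ and all $d\ne0$:

(a) $E_l+d$ meets $E_{l'}$;

(b) the fraction of $j\in E_l$ with $\gamma(j+d)=-1$ is at most $(1-\lambda)/4$.

Indeed, draw the labels independently from a positive law $\nu$ with $\nu(\gamma=-1)=(1-\lambda)/8$. The number of $j\in E_l$ with $j+d\in E_{l'}$ has mean $q\nu(l)\nu(l')$, and changing one label changes it by at most 2. By the bounded differences inequality and a union bound, with probability tending to one all these numbers are within $q^{2/3}$ of their means. This gives (a) and (b).

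*Step 2: the model.* For $j\in\mathbb Z_q$ and an action $a$ of the scheme, define a random $j'\in\mathbb Z_q$ as follows. Draw $s'$ from $P_{\sigma(j)a\,\cdot}$. Independently draw a sign $e'$ with mean $\lambda\gamma(j)$. Then draw $j'$ uniformly from $E_{(s',e')}$. Denote the expectation by $E_{ja}$.

The model has state space $\mathbb Z_q$ and actions $(j,a)$. The action $(j,a)$ moves $x$ to $x+1+j'-j$. Denote its transition probabilities by $\hat P$ and its operator by $\hat T$. With $M=4C_0/(1-\lambda)$, set
$$F(x)=f(\sigma(x))+M\gamma(x)\mathbf 1,\qquad \mathbf c(x,(j,a))=F(x)-\beta\sum_y\hat P_{x(j,a)y}F(y).$$
The discounted sum telescopes, so $\mathbf C^N(x,u)=E^u_xF(X_N)$ and $W_\theta=\theta\cdot F$.

*Step 3: recurrence.* Fix a policy in $U(SD)$, which uses $(j_x,a_x)$ at $x$, and put $d_x=x+1-j_x$. The set of successors of $x$ is a nonempty union of sets $E_l+d_x$.

Suppose A0 fails for this policy. Then there are two initial states for which the supports $Y_k,Y'_k$ of $X_k$ are disjoint for every $k$. By (a), states with different values of $d_x$ have a common successor. So $d_x$ takes a single value $\delta_k$ on $Y_k\cup Y'_k$. If $\delta_0\neq\delta_1$, then $Y_1$ meets $Y_2$ by (a), and so $\delta_1=\delta_2$. In either case $\delta_k=\delta_{k+1}=d$ for some $k$.

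Now $Y_{k+1}$ contains a set $E_l+d$, on which $j_x=x+1-d$ ranges over $E_l+1$. By (a), one of these $x$ has $\sigma(j_x)=s_0$. Its successors form the set $\sigma^{-1}(s_0)+d$, which therefore lies in $Y_{k+2}$. By symmetry it also lies in $Y'_{k+2}$, a contradiction. Thus A0 holds.

If the scheme is lazy, then $j'=j$ has positive probability. Every action can then move $x$ to $x+1$, and A1 holds.

*Step 4: the limit.* Fix $\theta\in\Theta$, and put $y_t(i)=\hat T^t(\theta\cdot F)(i-t)$. Then
$$y_{t+1}(i)=\min_{j,a}E_{ja}\,y_t(j'+i-j).\tag{3.2}$$
Choosing $j=i$, we obtain by induction
$$y_t(i)\le T^t(\theta\cdot f)(\sigma(i))+M\lambda^t\gamma(i).$$
Hence $h(\theta)\le\theta\cdot p$ for every reached point $p$.

For the lower bound, let $z_t(i)=w_t(\sigma(i))+M\lambda^t\gamma(i)$, so that $z_0\le y_0$. If $j=i$, then (3.1) gives $E_{ja}z_t(j')\ge z_{t+1}(i)$. If $j\ne i$, then (b) and the choice of $M$ give
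$$E_{ja}z_t(j'+i-j)\ge h_B(\theta)-C_0\lambda^t+M\lambda^t\frac{1+\lambda}2\ge h_B(\theta)+(C_0+M)\lambda^{t+1}\ge z_{t+1}(i).$$
By (3.2), $y_t\ge z_t$ for all $t$. Hence $h(\theta)\ge h_B(\theta)$. ■

## 4. POLYNOMIALS AND SUBDIVISION

### 4.1. A chain on the torus.

Fix $m,k\ge1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree less than $2k$ in each variable. We recall the subdivision rule for uniform B-splines [11]. For $i\in\mathbb Z^m$ and $b:\mathbb Z^m\to\mathbb R$ put
$$\alpha_i=\prod_{s=1}^m2^{1-2k}\binom{2k}{k+i_s},\qquad \mathcal Sb(i)=\sum_j\alpha_{i-2j}\,b(j).$$
Call $j$ a *parent* of $i$ if $\alpha_{i-2j}>0$, that is, if $|i-2j|_\infty\le k$. The *control net* of $\varphi\in\mathcal P$ with mesh $r$ is
$$b^\varphi_r(j)=\Big[\prod_{s=1}^m\Big(\frac{r\partial_s/2}{\sinh(r\partial_s/2)}\Big)^{2k}\varphi\Big](rj),$$
where the power series terminates on polynomials.

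Differences of order $2k$ in any one variable vanish on $\mathcal P$. So for $\psi\in\mathcal P$,
$$\sum_j\alpha_{i-2j}\psi(rj)=\Big[\prod_s\cosh^{2k}(r\partial_s/4)\,\psi\Big](ri/2).$$
It follows that the weights $\alpha_{i-2j}$ form a probability distribution in $j$ with mean $i/2$, and that
$$\mathcal Sb^\varphi_r=b^\varphi_{r/2},\qquad b^\varphi_r(j)=\varphi(rj)+O(r^2).\tag{4.1}$$
The error term is uniform when $\varphi$ and $rj$ are bounded.

Let $L\ge2k+3$ be odd. The *torus chain* has states $\rho\in\mathbb Z_L^m$. An action at $\rho$ is a class $i$ modulo $2L$ with $i\equiv\rho\pmod L$. It leads to $j$ modulo $L$, where $j$ is drawn with probability $\alpha_{i-2j}$. Identifying functions on the torus with periodic functions on $\mathbb Z^m$, we have
$$Tw(i)=\min\{\mathcal Sw(i'):i'\equiv i\pmod L\}.$$
Let $f^\varphi_r$ be the periodic function which equals $b^\varphi_r$ on $\{|j|_\infty<L/2\}$. For a polynomial map $\Phi$, define $f^\Phi_r$ coordinatewise.

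**Lemma 4.1:** *If $|z|_\infty\le r$, then $\min T^tf^\varphi_r\le\varphi(z)$ for all $t$.*

**Proof:** We have $T^tf^\varphi_r\le\mathcal S^tf^\varphi_r$. If $|i|_\infty\le2^t$, then $\mathcal S^tf^\varphi_r(i)$ involves only indices with $|j|_\infty\le k+1<L/2$. By (4.1) it equals $b^\varphi_{2^{-t}r}(i)$. Let $t\to\infty$ with $2^{-t}ri\to z$, and recall that the minimum is nondecreasing in $t$. ■

The next Lemma shows that the controller gains nothing from the identification of distant indices.

**Lemma 4.2:** *Let $\mathcal F\subset\mathcal P$ be bounded, and let $\kappa,\varrho>0$. Assume that each $\varphi\in\mathcal F$ has Hessian at least $\kappa I$ on $\{|z|\le2\varrho\}$, and has a critical point $z^*$ with $|z^*|\le\varrho$. Then there are $\Lambda$, $L$ and $\bar r>0$ such that, for all $r\le\bar r$ and $\varphi\in\mathcal F$, some functions $w_t$ on the torus satisfy*
$$w_0\le f^\varphi_r,\qquad w_{t+1}\le Tw_t,\qquad|w_t-\varphi(z^*)|\le\Lambda r^24^{-t}.$$

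**Proof:** We may assume $\varphi(z^*)=0$ and $r\le1$. Put $r_t=2^{-t}r$, $b_t=b^\varphi_{r_t}$ and $J_t=\{j:|r_tj|\le2\varrho\}$. The constants $C_1,C_2,C_3$ below do not depend on $\varphi,r,t$ or $\Lambda$.

By (4.1), $|b_t(j)-\varphi(r_tj)|\le C_1r_t^2$ on $J_t$. For $\Lambda\ge\max(1,C_1)$ define
$$\Gamma_t=\{j\in J_t:b_t(j)<\Lambda r_t^2\}.$$
Strong convexity gives $|r_tj-z^*|\le C_2\sqrt\Lambda\,r_t$ on $\Gamma_t$. Let $j\in\Gamma_t$ and $|j'-j|_\infty\le k$. If $r$ is small in terms of $\Lambda$, then $j'\in J_t$. Since $\nabla\varphi(z^*)=0$, we also have
$$|b_t(j')-b_t(j)|\le C_3\sqrt\Lambda\,r_t^2.\tag{4.2}$$

Fix $\Lambda$ with $C_3\sqrt\Lambda\le\Lambda/2$. Then fix an odd $L\ge 2k+3$ with $L>2C_2\sqrt\Lambda$, so that distinct elements of $\Gamma_t$ are incongruent modulo $L$. Finally choose $\bar r$ so small that (4.2) applies and $J_0\supset\{|j|_\infty<L/2\}$.

Let $w_t$ be the periodic function which equals $b_t$ on $\Gamma_t$, and equals $\Lambda r_t^2$ on the classes which do not meet $\Gamma_t$. Then
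$$|w_t|\le\Lambda r_t^2\ \text{ everywhere},\qquad w_t\le b_t\ \text{ on }J_t.\tag{4.3}$$
In particular $w_0\le f^\varphi_r$. Since $w_{t+1}$ is periodic, it remains to show that $\mathcal Sw_t(i)\ge w_{t+1}(i)$ for every $i\in\mathbb Z^m$.

If $\mathcal Sw_t(i)\ge\Lambda r_t^2/4=\Lambda r_{t+1}^2$, this follows from (4.3). Otherwise some parent $j$ of $i$ has $w_t(j)<\Lambda r_t^2/4$. Translating $i$ by an element of $2L\mathbb Z^m$, we may assume $j\in\Gamma_t$. Any two parents are within distance $k$ in the maximum norm. So by (4.2), all parents of $i$ lie in $\Gamma_t$, and $\mathcal Sw_t(i)=b_{t+1}(i)$.

Moreover $i\in J_{t+1}$, since $r_{t+1}i$ is an average of the points $r_tj'$ over the parents $j'$. Now (4.3) gives $b_{t+1}(i)\ge w_{t+1}(i)$. ■

### 4.2. Nash functions as minima of polynomials.

We use the Artin–Mazur theorem [6, Theorem 8.4.4] in its local form. If $G$ is Nash near $y_0$, there are an analytic map $\zeta$ into some $\mathbb R^l$, with first component $G$, and a polynomial map $\Psi(y,z)$ into $\mathbb R^l$, such that $\Psi(y,\zeta(y))=0$ and $\partial_z\Psi(y_0,\zeta(y_0))$ is invertible.

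**Lemma 4.3:** *Let $G$ be Nash near $y_0$. There are a polynomial $Q(y,z)$ and an analytic map $\zeta$ with $\zeta(y_0)=0$ such that, near $(y_0,0)$,*
$$Q(y,\zeta(y))=G(y),\qquad Q(y,z)\ge G(y)+|z-\zeta(y)|^2.\tag{4.4}$$

**Proof:** Take $\Psi,\zeta$ as above, and put $\Delta=\det\partial_z\Psi$. Adjoin an unknown $z'$ and the equation $z'\Delta=1$. The Jacobian determinant of the enlarged system is $\Delta^2$, whose reciprocal on the graph of the solution is $z'^2$. Keep the notation $\Psi,z,\zeta$ for the enlarged system.

By Cramer's rule, some polynomial matrix $J$ equals $(\partial_z\Psi)^{-1}$ on the graph of $\zeta$. Then $z-J\Psi=\zeta(y)+O(|z-\zeta(y)|^2)$. Locally, $|\Psi|$ is at least a positive multiple of $|z-\zeta(y)|$. So for large $M$ the polynomial
$$Q=(z-J\Psi)_1+M|\Psi|^2$$
satisfies (4.4). Translate $z$ so that $\zeta(y_0)=0$. ■

By (4.4), the Hessian of $Q$ at $(y_0,0)$ dominates the quadratic form
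$$D^2G(dy,dy)+2|dz-D\zeta\,dy|^2.\tag{4.5}$$
Also, $Q-G$ has zero gradient along the graph of $\zeta$.

## 5. REALIZATION OF CURVED REGIONS

We work in orthonormal coordinates centered at a boundary point, and express $\theta$ in the same coordinates. Moving the origin adds the same constant to $\theta\cdot f$ and to $h_B(\theta)$, so it affects neither safety nor reaching.

### 5.1. Positively curved boundaries.

**Proof of Theorem 2.2:** By compactness and Lemma 3.2, it suffices to find, for each point of $Z$, a safe scheme which reaches a neighborhood of that point in $\partial B$.

Place the point at the origin, and write $B$ locally as the epigraph of $G(y)$, $y\in\mathbb R^K$. Take $Q,\zeta$ from Lemma 4.3, put $\Phi(y,z)=(y,Q(y,z))$, and choose $m,k$ so that $Q\in\mathcal P$. By (4.5), the Hessian of $Q$ is uniformly positive definite on some ball of radius $2\varrho$ about the origin. Choose a small $\epsilon$ such that $|(y,\zeta(y))|\le\varrho$ for $|y|\le\epsilon$.

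Call $\theta\in\Theta$ *active* if $\theta=\theta_n(-\nabla G(y^*),1)$ with $\theta_n>0$ and $|y^*|<\epsilon$. For such $\theta$,
$$\theta\cdot\Phi=\theta_n\,[\,Q(y,z)-\nabla G(y^*)\cdot y\,].$$
This polynomial has the critical point $(y^*,\zeta(y^*))$, with value $h_B(\theta)$, and $\theta_n$ is bounded away from zero. Lemma 4.2 applies to this family. It provides $L$ and, for all small $r$, the functions (3.1) for the torus chain with terminal map $f^\Phi_r$.

Since $\nabla G$ is a local diffeomorphism, the inactive $\theta$ form a compact set. None of them is minimized over $B$ at the origin, so $h_B(\theta)$ is bounded above by a negative constant on this set. As $r\to0$ with $L$ fixed, $f^\Phi_r\to0$. For small $r$ we can therefore take $w_t=h_B(\theta)$ for all inactive $\theta$.

Thus the scheme is safe. By Lemma 4.1 it reaches $\Phi(y,\zeta(y))=(y,G(y))$ for all small $y$. If $Z=\partial B$, convexity of $\Pi$ gives $\Pi=B^+$. ■

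### 5.2. One constraint.

At a singular boundary point, Lemma 4.2 applies only after rescaling, and infinitely many scales are needed. We feed them into a single torus, one at each time step.

**Proof of Theorem 2.1:** It suffices to reach all extreme points of $B$ by finitely many safe schemes. For a point or a segment, use absorbing states. Otherwise, by compactness of $\partial B$, it suffices to reach the extreme points in a short one-sided boundary arc at an arbitrary point of $\partial B$. That point itself is reached by an absorbing state.

Place the point at the origin, with the arc tangent to the positive $x$-axis and $B\subset\{y\ge0\}$. The arc is the graph of a convex semialgebraic function $\phi(x)=o(x)$. If $\phi$ vanishes near 0, there is nothing more to reach. Otherwise its Puiseux expansion [6] has the form
$$\phi(x)=x^{\nu/\mu}\chi(x^{1/\mu}),$$
with integers $\nu>\mu\ge1$ and a Nash function $\chi$ with $\chi(0)>0$. Put
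$$G(\xi,\tau)=\xi^{\nu/\mu}\chi(\tau\xi^{1/\mu}),\qquad\text{so that}\qquad\phi(\tau^\mu\xi)=\tau^\nu G(\xi,\tau).$$
The function $G$ is Nash near $(1,0)$, and $G_{\xi\xi}(1,0)>0$. Take $Q(\xi,\tau,z)$ and $\zeta(\xi,\tau)$ from Lemma 4.3, and define
$$\Phi_\tau(\xi,z)=(\tau^\mu\xi,\ \tau^\nu Q(\xi,\tau,z)).$$
We regard $\Phi_\tau$ as a polynomial map in the variables $(\xi-1,z)$, and write $f_\tau=f_r^{\Phi_\tau}$. Let $\omega=4^{-1/\nu}$, and abbreviate $h_B(\theta)$ to $h^*$. Note that $h^*\le0$.

*Step 1: a single scale.* Using (4.5), choose $\varrho$, $\epsilon$ and $\bar\tau\le1$ so small that $\omega^\mu(1+\epsilon)<1-\epsilon$ and the following hold for $0\le\tau\le\bar\tau$:

- The Hessian of $Q$ in $(\xi,z)$ is uniformly positive definite within distance $2\varrho$ of $(1,0)$.
- For $|\xi-1|\le\epsilon$, we have $G_{\xi\xi}>0$, and $(\xi,\zeta(\xi,\tau))$ is within distance $\varrho$ of $(1,0)$.

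Call $\tau\in(0,\bar\tau]$ *active* for $\theta$ if $\theta$ is an inner normal to the arc at $x=\tau^\mu\xi^*$, for some $|\xi^*-1|\le\epsilon$. Since $\phi'$ is strictly increasing, a sequence $\tau,\omega\tau,\omega^2\tau,\dots$ has at most one active term.

If $\tau$ is active, then
$$\tau^{-\nu}\theta\cdot\Phi_\tau=\theta_y\,[\,Q(\xi,\tau,z)-G_\xi(\xi^*,\tau)\,\xi\,],$$
with $\theta_y$ bounded away from zero. This polynomial has the critical point $(\xi^*,\zeta(\xi^*,\tau))$, with value $\tau^{-\nu}h^*$. Lemma 4.2 gives $\Lambda$ and $L$, independent of $\theta$ and $\tau$, and for all small $r$ it gives functions with
$$w^\tau_0\le\theta\cdot f_\tau,\qquad w^\tau_{t+1}\le Tw^\tau_t,\qquad|w^\tau_t-h^*|\le\Lambda r^24^{-t}\tau^\nu.\tag{5.1}$$

Suppose now that $\tau$ is inactive. The vector $\theta'=(\tau^\mu\theta_x,\tau^\nu\theta_y)$ has norm at least $\tau^\nu/2$. It is not an inner normal to the rescaled arc
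$$\mathcal A_\tau=\{(\xi,G(\xi,\tau)):|\xi-1|\le\epsilon\}.$$
We claim that, for some $\delta>0$ independent of $\theta$ and $\tau$,
$$\theta'\cdot(1,G(1,\tau))\ge\min_{p\in\mathcal A_\tau}\theta'\cdot p+\delta|\theta'|\ge h^*+\delta|\theta'|.$$
The second inequality holds because the original arc lies in $B$. If the first failed for every $\delta$, a subsequence would give a limit $\tau\in[0,\bar\tau]$ and a limiting unit vector minimized over $\mathcal A_\tau$ at $\xi=1$. That vector is the inner normal at $\xi=1$. Since $G_{\xi\xi}>0$, all nearby vectors are inner normals to all nearby arcs, a contradiction.

Divide the two coordinates of $f_\tau$ by $\tau^\mu$ and $\tau^\nu$. By (4.1), the result tends to $(1,G(1,0))$ as $r,\tau\to0$. So we can fix a small $r$, and then decrease $\bar\tau$, to obtain
$$\theta\cdot f_\tau\ge h^*+\delta\tau^\nu/4\ge h^*+\Lambda r^2\tau^\nu\qquad\text{for all inactive }\tau.\tag{5.2}$$

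Finally, decrease $\bar\tau$ again and choose $\epsilon'>0$ so that $|(\xi-1,\zeta(\xi,\tau))|_\infty\le r$ whenever $|\xi-1|\le\epsilon'$ and $\tau\le\bar\tau$. By Lemma 4.1, the torus chain with terminal map $f_\tau$ reaches $(x,\phi(x))$ whenever $|x/\tau^\mu-1|\le\epsilon'$.

*Step 2: all scales.* Fix $\tau_0\in(0,\bar\tau]$, and put $\tau_t=\omega^t\tau_0$. Each $f_\tau(\rho)$ is a polynomial in $\tau$ which vanishes at $\tau=0$. For a common degree $I$, write it in the Bernstein basis:
$$f_\tau(\rho)=\sum_{i=0}^I\binom Ii\Big(\frac\tau{\tau_1}\Big)^i\Big(1-\frac\tau{\tau_1}\Big)^{I-i}f(\rho,i),\qquad f(\rho,0)=0.$$
Adjoin uncontrolled states $(\rho,i)$ with terminal values $f(\rho,i)$. From $(\rho,i)$ the chain moves to $(\rho,i')$, where $i'$ is binomial with parameters $i$ and $\omega$. Give each torus state $\rho$ the terminal value $f_{\tau_0}(\rho)$, and an extra action which leads to $(\rho,I)$.

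Let $y_t$ be the $t$-th iterate of $\theta\cdot f$ under the operator of this scheme. Starting from $I$, the second coordinate after $t$ steps is binomial with parameters $I$ and $\omega^t$. Hence
$$y_t(\rho,I)=\theta\cdot f_{\tau_{t+1}}(\rho),\qquad|y_t(\rho,i)|\le C_1\omega^t,\tag{5.3}$$
with $C_1$ independent of $\theta$. In particular, $y_t\le\theta\cdot f_{\tau_t}$ on the torus for every $t$.

By Step 1, the scheme therefore reaches $(x,\phi(x))$ whenever $|x/\tau_t^\mu-1|\le\epsilon'$ for some $t$. Finitely many choices of $\tau_0\in[\omega\bar\tau,\bar\tau]$ cover all of $0<x\le\bar\tau^\mu$.

*Step 3: safety.* Fix $\theta$. Let $s$ be the index of the active $\tau_s$, with $s=\infty$ if there is none. On the torus put
$$w_t=h^*+\Lambda r^2\tau_t^\nu\quad(t<s),\qquad w_t=w^{\tau_s}_{t-s}\quad(t\ge s).$$
Recall that $\tau_t^\nu=4^{-t}\tau_0^\nu$. By (5.1) and (5.2), for all $t$,
$$|w_t-h^*|\le\Lambda r^2\tau_t^\nu,\qquad w_t\le\theta\cdot f_{\tau_t}.\tag{5.4}$$
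The inequality $w_{t+1}\le Tw_t$ holds for the original torus actions. For $t<s$ this is because $w_t$ is constant, and for $t\ge s$ it is (5.1).

On the new states put
$$w_t=y_t-e_t,\qquad e_t=\max\{0,\,-h^*-(C_1+\Lambda r^2)\omega^t\}.$$
The numbers $e_t$ are nonnegative and nondecreasing, and $|e_t+h^*|\le(C_1+\Lambda r^2)\omega^t$. So (3.1) holds at the new states.

It remains to check the extra action, that is, $w_{t+1}(\rho)\le w_t(\rho,I)$. If $e_t=0$, this follows from (5.3) and (5.4). If $e_t>0$, the same two formulas give
$$w_t(\rho,I)\ge h^*+\Lambda r^2\omega^t\ge w_{t+1}(\rho).$$
Thus the scheme is safe, and Lemma 3.2 completes the proof. ■

## 6. STRONGER RECURRENCE

### 6.1. Rigidity under A2.

**Proof of Theorem 2.4(i):** Choose $0<\delta<1$ with $P_{xay}\ge\delta$ for all $x,a$, where $y$ is the state in A2. Then $Tw=\delta w(y)+(1-\delta)T'w$, where $T'$ is the operator of another controlled chain. By induction,
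$$T^Nw=\sum_{t<N}\delta(1-\delta)^t(T'^{\,t}w)(y)+(1-\delta)^NT'^{\,N}w .$$
Consequently
$$h(\theta)=\sum_{t=0}^\infty\delta(1-\delta)^t(T'^{\,t}W_\theta)(y).$$

This is a uniformly convergent sum of concave piecewise linear functions on $\Theta$. Along any open segment, the distributional second derivative of $h$ is therefore a purely atomic measure. So $h$ is affine on every connected open subset of $\Theta$ on which it is $C^2$.

If $\Pi$ is semialgebraic, so is $h$ on $\Theta$. Then $h$ is $C^2$ on a dense open set with finitely many components [6]. Being concave and continuous, $h$ is the minimum of finitely many affine functions, and $\Pi$ is a polyhedron. ■

### 6.2. A parabola under A1.

We construct a lazy scheme. Generating a square by repeated folding is familiar; see Yarotsky [16]. The difficulty here is that a lazy state keeps part of its old value, so the old break points must remain break points.

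**Proof of Theorem 2.4(ii):** Let $\psi(\xi)=\operatorname{dist}(\xi,\mathbb Z)^2$. The states are the pairs $(b,e)$ with $b\in\frac18\mathbb Z/\mathbb Z$ and $e=\pm1$. Put
$$\psi_{b,e}(\xi)=\psi(\xi-b)+e,\qquad H_b(\xi)=\frac{\psi(9\xi-b)-\psi(\xi-b)}{80}.$$

Since $8b$ is an integer, each break point of $\psi(\xi-b)$ is a break point of $\psi(9\xi-b)$. The slopes of these two functions drop there by 2 and by 18 respectively. Away from break points, $H_b''=2$. So $H_b(\xi)-\xi^2$ is concave and piecewise linear, and $H_b$ is the minimum of its parabolic pieces. By periodicity,
$$H_b(\xi)=\min_{1\le i\le9}\,[\psi(\xi-\xi_i)+\eta_i]$$
for suitable $\xi_i,\eta_i$. We have $|H_b|\le1/320$ and $|H_b'|\le1/8$. Hence the $i$-th piece is used only where $\operatorname{dist}(\xi-\xi_i,\mathbb Z)\le1/16$, and $|\eta_i|\le1/128$.

Write $\xi_i=b'+s/8$ with $b'\in\frac18\mathbb Z$ and $0\le s<1$, and set
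$$R_i(\xi)=(1-s)\psi(\xi-b')+s\,\psi(\xi-b'-\tfrac18)-\frac{s(1-s)}{64}+\eta_i.$$
If $\operatorname{dist}(\xi-\xi_i,\mathbb Z)\le3/8$, then $R_i(\xi)=\psi(\xi-\xi_i)+\eta_i$. Otherwise
$$R_i(\xi)\ge\tfrac1{16}-\tfrac1{256}-\tfrac1{128}>H_b(\xi).$$
Thus $\min_iR_i=H_b$. The constant term in $R_i$ lies in $[-1,1]$, so $R_i$ is a convex combination of the four functions $\psi_{b',\pm1}$ and $\psi_{b'+1/8,\pm1}$.

Let action $i$ at $(b,e)$ stay put with probability $1/81$, and otherwise move according to this convex combination. For every $\xi$, the operator $T$ maps the vector $(\psi_{b,e}(\xi))_{b,e}$ to the vector with entries
$$\tfrac1{81}\psi_{b,e}(\xi)+\tfrac{80}{81}H_b(\xi)=\tfrac1{81}\psi_{b,e}(9\xi).$$

Write $\theta=(1-\vartheta,\vartheta)$. The function $\vartheta(1-\vartheta)+64\psi_{b,e}(\vartheta/8)$ is affine on $[0,1]$, since it has no break point inside and the quadratic terms cancel. It therefore equals $\theta\cdot f(b,e)$ for some terminal map $f$. Then
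$$T^t(\theta\cdot f)(b,e)=\vartheta(1-\vartheta)+64\cdot81^{-t}\,\psi_{b,e}(9^t\vartheta/8).$$

Now $\vartheta(1-\vartheta)=h_B(\theta)$ for $B=\operatorname{conv}\{(z^2,(1-z)^2):0\le z\le1\}$. So the scheme is safe for $B$, with $w_t=T^t(\theta\cdot f)$, and it reaches all of $B$. It is lazy, and Lemma 3.2 gives a model satisfying A1 with $\Pi=B^+$. ■

## 7. APPENDIX

In this Section we prove Theorem 2.3. It suffices to take $K=3$, since for larger $K$ we can append zero coordinates. Let
$$\mathbf m(z)=(z,z^2,z^3,z^4),\qquad B=\operatorname{conv}\{\mathbf m(z):-1\le z\le0\}.$$
For $a,b\in(-1,0)$ we have $(z-a)^2(z-b)^2=a^2b^2+\theta_{ab}\cdot\mathbf m(z)$, where
$$\theta_{ab}=\big(-2ab(a+b),\ (a+b)^2+2ab,\ -2(a+b),\ 1\big).$$
All coordinates of $\theta_{ab}$ are positive. So both $\mathbf m(a)$ and $\mathbf m(b)$ minimize $\theta_{ab}$ over $B^+$, and $\mathbf m(a)$ is the only minimizer of $\theta_{aa}$.

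Suppose that a model satisfying A0 has $\Pi=B^+$. Then each $\mathbf m(a)$ belongs to $\mathcal L$. Fix $t$. For $N\ge t$, the set $\mathcal L^N_x$ is the union of the sets $\sum_y\pi(y)\mathcal L^t_y$, over the attainable laws $\pi$ of $X_{N-t}$. Letting $N\to\infty$ along a subsequence, we obtain for each $a$ a law $\pi^a$ and points $p^a_y\in\mathcal L^t_y$ such that
$$\mathbf m(a)=\sum_y\pi^a(y)\,p^a_y,\qquad\sum_y\pi^a(y)\,\mathcal L^t_y\subset\mathcal L.\tag{7.1}$$

If $\pi^a(y)>0$, say that $a$ *uses* the pair $(y,p^a_y)$. By (7.1), the point $p^a_y$ then minimizes $\theta_{ab}$ over $\mathcal L^t_y$ for every $b$. For $b=a$ it is the only minimizer, so it is a vertex of the polytope $\mathcal L^t_y$. Hence only finitely many pairs are used. Apart from finitely many exceptions, each $a$ uses only pairs which are used by infinitely many parameters.

Let $(y,p)$ and $(y,p')$ be two such pairs with the same state $y$. If $a$ uses the first and $b$ uses the second, then both $p$ and $p'$ minimize $\theta_{ab}=\theta_{ba}$ over $\mathcal L^t_y$. So the polynomial $\theta_{ab}\cdot(p-p')$ vanishes on a product of two infinite sets, and hence vanishes identically. The coordinates of $\theta_{ab}$ are linearly independent polynomials, so $p=p'$.

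It follows that one point can be chosen from each $\mathcal L^t_y$ so that the convex hull of these $|\mathbf X|$ points contains all but finitely many $\mathbf m(a)$. Being closed, this hull contains $B$.

Now let $t\to\infty$ along a subsequence on which the chosen points converge. Their limits lie in $\mathcal L$, and span a polytope $H$ with $B\subset H\subset\mathcal L$. Then $B^+=H^+$ is a polyhedron. But every $\mathbf m(a)$ is an exposed point of $B^+$, a contradiction. ■
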